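\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\begin{document}
\title[A sharp sum rule for correlated copies]{A Sharp Sum Rule for Estimating the Drift Derivative from Correlated Copies of a Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
The derivative of a drift function is estimated from the first $N$ terms of a fixed sequence of correlated copies, whose averaged noise has integrated and terminal variances of order at most $\mathfrak R_N\to 0$. On a periodic Sobolev ball of regularity $\beta$, the minimax quadratic risk is ${\rm O}(\mathfrak R_N^{\beta/(\beta+1)})$. This rate is attained by jointly Gaussian fractional Brownian motions, of any Hurst parameter, which are independent at each fixed time. However, if $\mathfrak R_{N+1}\sim\mathfrak R_N$, a given sequence can impose this rate at all large $N$ for only countably many $\beta$, and for almost every $\beta$ a logarithmic factor is gained along a subsequence. Both facts follow from a sum rule, with explicit constants, linking the minimax risks at all regularities. Every case of equality in this rule is realized by fractional Brownian motions as above.
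\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}\label{section_introduction}
Consider the processes
\begin{equation}\label{model}
X_t^i=b_0(t)+Z_t^i\textrm{ $;$ }(i,t)\in\mathbb N^*\times[0,1],
\end{equation}
where $b_0\in C^1([0,1];\mathbb R)$ is unknown, and $Z^1,Z^2,\dots$ are possibly dependent copies of a centered continuous process with bounded variance, starting from $0$. The goal is to estimate $b_0'$ from $X^1,\dots,X^N$. With $\overline Z^N=\frac1N\sum_{i\leqslant N}Z^i$, our assumption on the dependence is that
\begin{equation}\label{noise_condition}
\mathbb E(\|\overline Z^N\|^2)\leqslant\mathfrak R_N
\quad{\rm and}\quad
\mathbb E(|\overline Z_1^N|^2)\leqslant\mathfrak c_0\mathfrak R_N,
\quad{\rm where}\quad 0<\mathfrak R_N\underset{N\to\infty}{\longrightarrow}0
\end{equation}
and $\mathfrak c_0$ is a constant. This model is studied by Marie \cite{MARIE25}. His general bound on the projection estimator of $b_0'$ (Proposition 4.3) assumes that
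\begin{equation}\label{Marie_condition}
\sup_{t\in[0,1]}|\mathbb E(Z_t^iZ_t^k)|\leqslant\Gamma^{i,k}
\quad{\rm with}\quad
\mathfrak R_N=\frac1{N^2}\sum_{i,k=1}^N\Gamma^{i,k}\longrightarrow0,
\end{equation}
which implies (\ref{noise_condition}) with $\mathfrak c_0=1$. When $b_0'$ has Sobolev regularity $\beta$, the resulting rate is $\mathfrak R_N^{2\beta/(2\beta+3)}$. It becomes $\mathfrak R_N^{2\beta/(2\beta+1)}$ for jointly Gaussian copies such that $\mathbb E(Z_s^iZ_t^k)=\Gamma_\star^{i,k}R(s,t)$ with a suitable covariance $R$, for instance the Brownian one (\cite{MARIE25}, Proposition 4.6). No lower bound is given there.

Two features of this setting matter here. The condition (\ref{Marie_condition}) compares the copies at equal times only, and the first copies stay the same when more are observed. Let $r_N(\beta)$ be the minimax risk on a periodic Sobolev ball, the law of the whole sequence $(Z^i)_i$ being fixed and known. We show that $r_N(\beta)={\rm O}(\mathfrak R_N^{\beta/(\beta+1)})$ under (\ref{noise_condition}). This rate lies strictly between the two above. It cannot be improved, even for jointly Gaussian Brownian motions such that $Z_t^1,Z_t^2,\dots$ are independent for every $t$.

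Our main result says that one sequence cannot be that bad, at all large $N$, for all $\beta$. Up to explicit normalizing factors given in Section \ref{section_preliminaries}, let $A(\beta)$ and $P(\beta)$ be the lower limits of
\begin{displaymath}
\frac{r_N(\beta)^{1+1/\beta}}{\mathfrak R_N}
\quad{\rm and}\quad
\frac{r_N(\beta)^{1+1/\beta}}{\mathfrak R_N}|\log\mathfrak R_N|.
\end{displaymath}
Under (\ref{noise_condition}), if $\mathfrak R_{N+1}\sim\mathfrak R_N$, then
\begin{equation}\label{sum_rule}
\sum_{\beta>0}A(\beta)+\int_0^\infty P(\beta)d\beta\leqslant1
\end{equation}
(Theorem \ref{theorem_upper}). Conversely, every pair of nonnegative functions giving equality in (\ref{sum_rule}) is the pair $(A,P)$, up to a null set for $P$, of a Gaussian sequence of fractional Brownian motions which are independent at each time. The Hurst parameter $H\in(0,1)$ is arbitrary (Theorem \ref{theorem_lower}). In particular, such a sequence can impose the rate $N^{-\beta/(\beta+1)}$ on any countable set of regularities but on no uncountable one, and it can impose $(N\log N)^{-\beta/(\beta+1)}$ on all of them. The reason is that regularity $\beta$ is only sensitive to the noise near the frequency $\mathfrak R_N^{-1/(2\beta+2)}$, so the total variance $\mathfrak R_N$ has to be shared among about $|\log\mathfrak R_N|$ octaves.

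For independent copies, the rate depends on the regularity of the paths: see Berger and Holzmann \cite{BH25} for near optimal rates in uniform norm. Independent fractional Brownian motions reduce to the fractional noise model of Wang \cite{WANG96}, with rate $N^{-\beta/(\beta+1-H)}$. In our examples, $H$ disappears from the exponent. The exponent $\beta/(\beta+1)$ itself is classical for deterministic errors of bounded $\mathbb L^2$-norm (see Melkman and Micchelli \cite{MM79}). On exact worst-case errors under random noise with bounded variances, see Krivosheev \cite{KRIVOSHEEV21} and Osipenko \cite{OSIPENKO24}. In these three papers, the worst noise is chosen anew for each class and each noise level, so no relation such as (\ref{sum_rule}) arises. Keeping one distribution while the sample size grows is the point of view of Antos et al. \cite{AGK00}, who fix the regression function whereas we fix the noise. Our filter and our Gaussian prior are adapted from Pinsker \cite{PINSKER80} (see also Tsybakov \cite{TSYBAKOV09}, Chapter 3). Finally, dependent Brownian motions which are independent at each time are known: the iterates of the transformation $B\mapsto B-\int_0^\cdot B_s\frac{ds}s$ of Jeulin and Yor \cite{JY90} are an example. We use a different construction, which prescribes the spectrum of a noise shared by the first $N$ copies, for all large $N$ at once.

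Section \ref{section_preliminaries} defines the constants and gathers some Fourier estimates. The Gaussian sequences are built in Section \ref{section_sequences}. Section \ref{section_bounds} proves the upper bounds and the sum rule, and then their sharpness.
\\
\\
{\bf Notations:}
\begin{enumerate}
\item $\|.\|$ and $\langle.,.\rangle$ refer to $\mathbb L^2([0,1],dt)$, and $\mathcal D$ is the space of smooth functions with compact support in $(0,1)$.
\item $\omega_j=2\pi j$. The trigonometric basis is $\varphi_1=1$, $\varphi_{2j}=\sqrt2\cos(\omega_j\cdot)$ and $\varphi_{2j+1}=\sqrt2\sin(\omega_j\cdot)$ for $j\in\mathbb N^*$.
\item $C_U$ is the covariance function of a process $U$, and $C\preceq C'$ means that the kernel $C'-C$ is positive semidefinite.
\item From now on, $R$ is the covariance of a fractional Brownian motion $B$ of Hurst parameter $H\in(0,1)$, and $\sigma^2=\int_0^1t^{2H}dt=1/(2H+1)$.
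\end{enumerate}

\section{Preliminaries on Sobolev balls and trigonometric processes}\label{section_preliminaries}
Fix $L>0$. For $\alpha\geqslant0$ and $\beta>0$, set
\begin{displaymath}
\|f\|_\alpha^2=\sum_{j\geqslant1}\omega_j^{2\alpha}(\langle f,\varphi_{2j}\rangle^2+\langle f,\varphi_{2j+1}\rangle^2),
\qquad
\mathcal W_\beta=\{b\in C^1([0,1];\mathbb R):\|b'\|_\beta\leqslant L\}
\end{displaymath}
and
\begin{displaymath}
r_N(\beta)=\inf_{\widehat f}\sup_{b_0\in\mathcal W_\beta}\mathbb E(\|\widehat f-b_0'\|^2).
\end{displaymath}
The infimum runs over all measurable $\mathbb L^2$-valued functions of $(X^1,\dots,X^N)$. They may depend on $\beta$, on $L$ and on the law of $(Z^i)_i$.

It is convenient to convert risks into noise levels. With $u_\beta=1/(2\beta+2)$ and $v>0$, the map $\lambda\mapsto L^2\lambda^{-2\beta}+v\lambda^2$ has minimizer and minimum
\begin{equation}\label{tradeoff}
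\lambda_\beta(v)=\left(\frac{\beta L^2}v\right)^{u_\beta}
\quad{\rm and}\quad
\Phi_\beta(v)=\left(1+\frac1\beta\right)v\lambda_\beta(v)^2.
\end{equation}
So, $\Phi_\beta(v)$ is a constant multiple of $v^{\beta/(\beta+1)}$, and we set $\Phi_\beta(0)=0$. For $x>0$, consider
\begin{displaymath}
K_\beta(x)=x^2(1-x^\beta)_+^2
\quad{\rm and}\quad
\overline K_\beta(x)=\int_0^\infty K_\beta(xe^{u_\beta\tau})e^{-\tau}d\tau.
\end{displaymath}
Both functions are continuously differentiable, tend to $0$ at $0$ and vanish on $[1,\infty)$. Our three constants are
\begin{displaymath}
\mathfrak m_\beta=\max K_\beta=\frac{\beta^2}{(\beta+1)^{2+2/\beta}},
\qquad
\mathfrak a_\beta=\max\overline K_\beta<\mathfrak m_\beta
\end{displaymath}
and
\begin{equation}\label{constant_p}
\mathfrak p_\beta=2(\beta+1)^2\int_0^\infty K_\beta(x)\frac{dx}x=\frac{\beta^2(\beta+1)}{\beta+2}.
\end{equation}

\begin{definition}\label{profiles}
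The noise level $v_N(\beta)$ is defined by $r_N(\beta)=\Phi_\beta(v_N(\beta))$, and
\begin{displaymath}
A(\beta)=\liminf_{N\to\infty}\frac{v_N(\beta)}{\mathfrak a_\beta\mathfrak R_N},
\qquad
P(\beta)=\liminf_{N\to\infty}\frac{v_N(\beta)|\log\mathfrak R_N|}{\mathfrak p_\beta\mathfrak R_N}.
\end{displaymath}
\end{definition}
\noindent
Since $r_N$ is nonincreasing in $\beta$, the function $P$ is measurable.

We need two facts about multiplication by $\chi\in\mathcal D$. Let $(c_n)_{n\in\mathbb Z}$ be the complex Fourier coefficients of $\chi$, and $\alpha\geqslant0$. By dominated convergence,
\begin{equation}\label{wave_packet}
\|(\chi\cos(\omega_j\cdot))'\|_\alpha^2+\|(\chi\sin(\omega_j\cdot))'\|_\alpha^2
=\sum_{n\in\mathbb Z}|c_n|^2|\omega_j+\omega_n|^{2\alpha+2}
\underset{j\to\infty}{\sim}\|\chi\|^2\omega_j^{2\alpha+2}.
\end{equation}
Moreover, multiplication by $\chi$ is bounded on each Sobolev space of the circle, so that
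\begin{equation}\label{periodic_multiplier}
\|(\chi f)'\|_\alpha\lesssim\|f'\|_\alpha
\quad\textrm{for all trigonometric polynomials $f$ of zero mean.}
\end{equation}

\begin{definition}
Let $g:\mathbb N^*\to\mathbb R_+$ be finitely supported. A trigonometric process with spectrum $g$ is
\begin{displaymath}
Y_t=\sum_j\sqrt{g(j)}(\xi_j\cos(\omega_jt)+\xi_j'\sin(\omega_jt)),
\end{displaymath}
where the $\xi_j$'s and $\xi_j'$'s are independent standard normal variables.
\end{definition}

\begin{proposition}\label{multipliers}
For every $\chi\in\mathcal D$, there is a constant $\mathfrak c_\chi$, depending only on $\chi$ and $H$, such that for every trigonometric process $Y$ with spectrum $g$,
\begin{displaymath}
C_{\chi Y}\preceq\mathfrak c_\chi\max_j\{g(j)j^{2H+1}\}R
\quad\textrm{and}\quad
C_{\chi B}\preceq\mathfrak c_\chi R.
\end{displaymath}
\end{proposition}

\begin{proof}
Let $\mu$ be a finitely supported signed measure on $[0,1]$, with Fourier transform $\widehat\mu$. The harmonizable representation of $B$ (see \cite{ST94}, Section 7.2) gives, for a constant $\mathfrak c_H>0$,
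\begin{equation}\label{harmonizable}
{\rm Var}\left(\int Bd\mu\right)=\mathfrak c_H\int_{\mathbb R}\frac{|\widehat\mu(\omega)-\widehat\mu(0)|^2}{|\omega|^{2H+1}}d\omega.
\end{equation}
The processes $B$, $\chi B$ and $\chi Y$ vanish at $0$. So, by changing $\mu(\{0\})$, we may assume that $\widehat\mu(0)=0$, and then
\begin{displaymath}
Q:=\int_{\mathbb R}\frac{|\widehat\mu(y)|^2}{(1+|y|)^{2H+1}}dy\lesssim{\rm Var}\left(\int Bd\mu\right).
\end{displaymath}
Let $F=(2\pi)^{-1}\widehat\chi*\widehat\mu$ be the Fourier transform of $\chi\mu$. Since $\widehat\chi$ is a Schwartz function, the Cauchy-Schwarz inequality bounds $|F(\omega)|^2+|F'(\omega)|^2$ by a multiple of $\int|\widehat\mu(y)|^2(1+|\omega-y|)^{-5}dy$. Since $1+|y|\leqslant(1+|\omega|)(1+|\omega-y|)$ and $2H+1\leqslant3$,
\begin{displaymath}
\frac{|F(\omega)|^2+|F'(\omega)|^2}{(1+|\omega|)^{2H+1}}
\lesssim\int_{\mathbb R}\frac{|\widehat\mu(y)|^2}{(1+|y|)^{2H+1}}\cdot\frac{dy}{(1+|\omega-y|)^2}.
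\end{displaymath}
Therefore, the supremum of the left-hand side, its integral on $\mathbb R$ and its sum over the $\omega_j$'s are all $\lesssim Q$. The first claim follows because ${\rm Var}(\int\chi Yd\mu)=\sum_jg(j)|F(\omega_j)|^2$. For the second one, apply (\ref{harmonizable}) to $\chi\mu$, and bound $|F(\omega)-F(0)|^2$ by a multiple of $Q\omega^2$ if $|\omega|\leqslant1$, and of $|F(\omega)|^2+Q$ otherwise. The resulting integrals are $\lesssim Q$ because $0<H<1$.
\end{proof}

\section{Fractional Brownian motions which are independent at each time}\label{section_sequences}

\begin{definition}
An $H$-sequence is a jointly Gaussian sequence $(Z^i)_{i\geqslant1}$ of fractional Brownian motions on $[0,1]$, of Hurst parameter $H$, such that $Z_t^1,Z_t^2,\dots$ are independent for every $t\in[0,1]$.
\end{definition}
\noindent
For an $H$-sequence, $\mathbb E(\|\overline Z^N\|^2)=\sigma^2/N$ and $\mathbb E(|\overline Z_1^N|^2)=1/N$. So, (\ref{noise_condition}) holds with $\mathfrak R_N=\sigma^2/N$, and this is the value used for $H$-sequences unless otherwise stated.

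First, let us split the variance $t^{2H}$ into smooth pieces. For $\ell\geqslant1$, choose $\phi_\ell\in\mathcal D$ equal to $\pi/2$ on $[2^{-\ell},1-2^{-\ell}]$, and set
\begin{displaymath}
\rho_0=1,\qquad\rho_q=\prod_{\ell\leqslant q}\cos\phi_\ell,
\qquad\chi_\ell(t)=t^H\rho_{\ell-1}(t)\sin\phi_\ell(t).
\end{displaymath}
Then, $\chi_\ell$ and $\rho_q-1$ belong to $\mathcal D$,
\begin{equation}\label{partition}
\sum_{\ell\leqslant q}\chi_\ell(t)^2+\rho_q(t)^2t^{2H}=t^{2H}
\quad{\rm and}\quad
\sigma_q^2:=\sum_{\ell\leqslant q}\|\chi_\ell\|^2\uparrow\sigma^2.
\end{equation}
Now, let us split the copies into blocks. Set $\theta=(3+H)/4$ and $n_0=0$, choose an integer $n_1\geqslant3$ with $n_1^{\theta-1}\leqslant(1-\theta)/2$, and for $k\geqslant1$ define
\begin{displaymath}
n_{k+1}=n_k+\lceil2n_k^\theta\rceil
\quad{\rm and}\quad
w_k=\frac1{n_k}-\frac1{n_{k+1}}.
\end{displaymath}
Since $n_{k+1}\sim n_k$, by telescoping,
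\begin{equation}\label{weights}
N\sum_{k:n_k\geqslant N}w_k\delta_{n_k/N}\underset{N\to\infty}{\longrightarrow}\mathbf 1_{y\geqslant1}\frac{dy}{y^2}
\quad\textrm{weakly.}
\end{equation}

\begin{proposition}\label{construction}
Let $\pi_1,\pi_2,\dots$ be finitely supported measures on $\mathbb N^*$, of mass at most $1$, such that
\begin{equation}\label{admissible}
\max_j\{\pi_k(j)j^{2H+1}\}={\rm o}(n_k^\theta),
\end{equation}
and set $\gamma_N=\sum_{k:n_k\geqslant N}w_k\pi_k$. There is an $H$-sequence with the following property. For every $q\geqslant1$, all large enough $N$, and every finitely supported $g$ with $0\leqslant g\leqslant\gamma_N$,
\begin{equation}\label{common_noise}
(Z^i)_{i\leqslant N}\overset{\rm law}{=}\left(\sum_{\ell\leqslant q}\chi_\ell Y^\ell+\widetilde Z^i\right)_{i\leqslant N},
\end{equation}
where $Y^1,\dots,Y^q$ are independent trigonometric processes with spectrum $g$, and $(\widetilde Z^i)_{i\leqslant N}$ is a continuous process independent of them.
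\end{proposition}

\begin{proof}
By adding mass at $j=1$, we may assume that each $\pi_k$ is a probability measure. Every Gaussian process below has a covariance dominated by a multiple of $R$. It therefore has a continuous version by Kolmogorov's criterion, and this version is used.
\\
\\
{\bf Step 1 (oscillating processes).} For $k\geqslant1$ and $q\geqslant0$, consider
\begin{displaymath}
G^{k,q}=\sum_{\ell\leqslant q}\chi_\ell Y^{k,\ell}+\rho_qB^k,
\end{displaymath}
where $Y^{k,\ell}$ has spectrum $\pi_k$, $B^k$ is a copy of $B$, and all these processes are independent. By (\ref{partition}), $G_t^{k,q}$ has variance $t^{2H}$. Let $q_k$ be the largest $q\leqslant k$ such that $C_{G^{k,q}}\preceq n_k^\theta R$. It exists because $q=0$ is suitable. By Proposition \ref{multipliers} and (\ref{admissible}), any fixed $q$ is suitable for large $k$, so that $q_k\to\infty$. Set $G^k=G^{k,q_k}$.
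\\
\\
{\bf Step 2 (block means).} Consider $I_k=\{n_{k-1}+1,\dots,n_k\}$, $d_k=|I_k|\geqslant2$ and
\begin{displaymath}
M^k=\sum_{k'\geqslant k}\sqrt{w_{k'}}G^{k'},
\qquad
V^k=\frac{n_kM^k-n_{k-1}M^{k-1}}{d_k}\quad(V^1=M^1).
\end{displaymath}
The series converges in $\mathbb L^2(\Omega)$ at each time. The covariance of $n_kM_t^k$ and $n_{k'}M_t^{k'}$ is $n_{k\wedge k'}t^{2H}$. So, for each $t$, the variables $V_t^1,V_t^2,\dots$ are independent, and $V_t^k$ has variance $t^{2H}/d_k$. Next, $C_{M^k}\preceq R/2$ because
\begin{displaymath}
\sum_{k\geqslant1}w_kn_k^\theta\leqslant\int_{n_1}^\infty y^{\theta-2}dy\leqslant\frac12.
\end{displaymath}
For $k\geqslant2$,
\begin{equation}\label{block_mean}
V^k=M^k-\sqrt{\frac{n_{k-1}}{n_kd_k}}G^{k-1}.
\end{equation}
The two terms are independent and $d_k\geqslant2n_{k-1}^\theta$. Thus, $C_{V^k}\preceq R$ for every $k\geqslant1$.
\\
\\
{\bf Step 3 (the copies).} Let $U^1,U^2,\dots$ be independent centered Gaussian processes, independent of the $G^k$'s, with $C_{U^i}=R-C_{V^k}$ for $i\in I_k$. Define
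\begin{displaymath}
Z^i=V^k+\sqrt{\frac{d_k}{d_k-1}}\left(U^i-\frac1{d_k}\sum_{i'\in I_k}U^{i'}\right)\textrm{ $;$ }i\in I_k.
\end{displaymath}
Then, $C_{Z^i}=C_{V^k}+(R-C_{V^k})=R$. If $i$ and $i'$ lie in different blocks, $\mathbb E(Z_t^iZ_t^{i'})=0$ by Step 2. If they are distinct elements of $I_k$,
\begin{displaymath}
\mathbb E(Z_t^iZ_t^{i'})=\frac{t^{2H}}{d_k}-\frac1{d_k-1}\left(t^{2H}-\frac{t^{2H}}{d_k}\right)=0.
\end{displaymath}
Therefore, $(Z^i)_i$ is an $H$-sequence.
\\
\\
{\bf Step 4 (the common noise).} Let $k$ be the first index such that $n_k\geqslant N$. By (\ref{block_mean}), the processes $Z^i-M^k$, $i\leqslant N$, are linear combinations of $G^1,\dots,G^{k-1}$ and of the $U^{i'}$'s. So, they are jointly independent of $M^k$. For large $N$, $q_{k'}\geqslant q$ for all $k'\geqslant k$, and then $C_{M^k}$ dominates the kernel
\begin{displaymath}
(s,t)\longmapsto\sum_{\ell\leqslant q}\chi_\ell(s)\chi_\ell(t)\sum_jg(j)\cos(\omega_j(t-s)).
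\end{displaymath}
Thus, $M^k$ has the law of $\sum_{\ell\leqslant q}\chi_\ell Y^\ell$ plus an independent Gaussian process, which proves (\ref{common_noise}).
\end{proof}

\section{Minimax bounds for the estimation of $b_0'$}\label{section_bounds}

\subsection{The projection estimator}
For $\varphi$ of class $C^1$ and $x$ continuous, set
\begin{displaymath}
\mathcal I(\varphi,x)=\varphi(1)x(1)-\varphi(0)x(0)-\langle\varphi',x\rangle.
\end{displaymath}
This is the Young integral $\int_0^1\varphi dx$ when $x$ is H\"older continuous. With $\overline X^N=b_0+\overline Z^N$, the estimator of \cite{MARIE25} is $\widehat b_m'=\sum_{j\leqslant m}\mathcal I(\varphi_j,\overline X^N)\varphi_j$. Consider
\begin{displaymath}
e_N(j)=\omega_j^{-2}\mathbb E[\mathcal I(\varphi_{2j},\overline Z^N)^2+\mathcal I(\varphi_{2j+1},\overline Z^N)^2].
\end{displaymath}
The two integrals are equal to $\sqrt2\,\overline Z_1^N+\omega_j\langle\varphi_{2j+1},\overline Z^N\rangle$ and $-\omega_j\langle\varphi_{2j},\overline Z^N\rangle$. Since $2\sum_{j\geqslant J}\omega_j^{-2}\leqslant1/J$, the Minkowski and Bessel inequalities give, under (\ref{noise_condition}),
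\begin{equation}\label{budget}
\sum_{j\geqslant J}e_N(j)\leqslant\left(1+\sqrt{\mathfrak c_0/J}\right)^2\mathfrak R_N\textrm{ $;$ }\forall J\in\mathbb N^*.
\end{equation}
The next proposition is non-asymptotic, and its estimators depend on the noise only through $\mathfrak R_N$.

\begin{proposition}\label{projection}
Assume (\ref{noise_condition}) and $\mathfrak R_N\leqslant1/e$. For $\varepsilon\in(0,1)$, set
\begin{displaymath}
\mathcal E_N(\beta,\varepsilon)=\varepsilon^{-\frac\beta{\beta+1}}\sup_{b_0\in\mathcal W_\beta}\mathbb E(\|\widehat b_m'-b_0'\|^2)
\quad\textrm{with}\quad
m=1+2\left\lfloor\frac{\varepsilon^{-u_\beta}}{2\pi}\right\rfloor.
\end{displaymath}
Then, with $\mathfrak c_1=L^2+\mathfrak c_0+(1+\sqrt{\mathfrak c_0})^2$,
\begin{displaymath}
\sup_{\beta>0}\mathcal E_N(\beta,\mathfrak R_N)\leqslant\mathfrak c_1
\quad\textrm{and}\quad
\int_0^\infty\mathcal E_N\left(\beta,\frac{\mathfrak R_N}{|\log\mathfrak R_N|}\right)\frac{d\beta}{(\beta+1)^2}\leqslant\mathfrak c_1.
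\end{displaymath}
\end{proposition}

\begin{proof}
Set $\lambda=\varepsilon^{-u_\beta}\geqslant1$, so that $\varepsilon^{\beta/(\beta+1)}=\lambda^{-2\beta}=\varepsilon\lambda^2$. The bias-variance decomposition gives
\begin{displaymath}
\mathcal E_N(\beta,\varepsilon)\leqslant L^2+\frac1{\varepsilon\lambda^2}\left(\mathfrak c_0\mathfrak R_N+\sum_{j:\omega_j\leqslant\lambda}\omega_j^2e_N(j)\right),
\end{displaymath}
and the first bound follows from (\ref{budget}). For the second one, the map $\beta\mapsto\lambda$ sends the probability measure $d\beta/(\beta+1)^2$ to $2d\lambda/(\lambda|\log\varepsilon|)$ on $(1,\varepsilon^{-1/2})$. Since $\int_\omega^\infty2\omega^2\lambda^{-3}d\lambda=1$ for every $\omega>0$, the integral is at most
\begin{displaymath}
L^2+\frac{\mathfrak c_0\mathfrak R_N+\sum_je_N(j)}{\varepsilon|\log\varepsilon|}.
\end{displaymath}
Finally, $\varepsilon|\log\varepsilon|\geqslant\mathfrak R_N$ for $\varepsilon=\mathfrak R_N/|\log\mathfrak R_N|$.
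\end{proof}

\subsection{The sum rule}

\begin{theorem}\label{theorem_upper}
Assume that $(Z^i)_i$ satisfies (\ref{noise_condition}).
\begin{enumerate}
\item For every $\beta>0$, $\limsup_Nv_N(\beta)/\mathfrak R_N\leqslant\mathfrak m_\beta$. Equivalently,
\begin{equation}\label{limsup_bound}
\limsup_{N\to\infty}\mathfrak R_N^{-\frac\beta{\beta+1}}r_N(\beta)\leqslant\frac{\beta^{\frac\beta{\beta+1}}}{\beta+1}L^{\frac2{\beta+1}}.
\end{equation}
\item If in addition $\mathfrak R_{N+1}/\mathfrak R_N\to1$, then
\begin{displaymath}
\sum_{\beta>0}A(\beta)+\int_0^\infty P(\beta)d\beta\leqslant1.
\end{displaymath}
\end{enumerate}
\end{theorem}

\begin{proof}
There are five steps. The first one proves (1), and the others prove (2). Fix $\eta\in(0,1)$, and $J$ such that $(1+\sqrt{\mathfrak c_0/J})^2\leqslant1+\eta$.
\\
\\
{\bf Step 1 (the estimator).} For each $j$, let $n(j)$ minimize $e_n(j)$ over $n\leqslant N$, and call $e_N^\star(j)$ the minimum. It is nonincreasing in $N$, and $\sum_{j\geqslant J}e_N^\star(j)\leqslant(1+\eta)\mathfrak R_N$ by (\ref{budget}). For $\lambda>0$, consider Pinsker's filter applied, at frequency $j$, to the first $n(j)$ copies:
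\begin{displaymath}
\widehat f=\mathcal I(\varphi_1,\overline X^N)\varphi_1+\sum_{j\geqslant1}\left(1-\left(\frac{\omega_j}\lambda\right)^\beta\right)_+\sum_{\ell\in\{2j,2j+1\}}\mathcal I(\varphi_\ell,\overline X^{n(j)})\varphi_\ell.
\end{displaymath}
On $\mathcal W_\beta$, its squared bias is at most $L^2\lambda^{-2\beta}$. The constant term and the frequencies $j<J$ contribute at most $\mathfrak c_2\mathfrak R_N$ to the variance, where $\mathfrak c_2$ depends only on $J$ and $\mathfrak c_0$. So,
\begin{equation}\label{filter_bound}
r_N(\beta)\leqslant L^2\lambda^{-2\beta}+\lambda^2\sum_{j\geqslant J}K_\beta\left(\frac{\omega_j}\lambda\right)e_N^\star(j)+\mathfrak c_2\mathfrak R_N.
\end{equation}
In particular, $r_N(\beta)\leqslant\Phi_\beta((1+\eta)\mathfrak m_\beta\mathfrak R_N)+\mathfrak c_2\mathfrak R_N$, which proves (1). Moreover, by (\ref{tradeoff}) and (\ref{filter_bound}), whenever $0<v\leqslant v_N(\beta)$,
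\begin{equation}\label{level_bound}
v\leqslant\sum_{j\geqslant J}K_\beta\left(\frac{\omega_j}{\lambda_\beta(v)}\right)e_N^\star(j)+\frac{\mathfrak c_2\mathfrak R_N}{\lambda_\beta(v)^2}.
\end{equation}
{\bf Step 2 (one test function for all regularities).} Take distinct $\beta_1,\dots,\beta_n$ and numbers $0<a_i<A(\beta_i)$. Take also a compact set $\mathcal C\subset(0,\infty)\backslash\{\beta_1,\dots,\beta_n\}$, and a continuous function $p$ on $\mathcal C$ with $0<p<P$. The cases $n=0$ and $\mathcal C=\emptyset$ are allowed. By approximating $P$ from below by simple functions, and by the inner regularity of Lebesgue's measure, it suffices to prove that
\begin{displaymath}
\Sigma:=\sum_{i=1}^na_i+\int_{\mathcal C}p(\beta)d\beta\leqslant1.
\end{displaymath}
For $s\geqslant1$, let $N(s)$ be the first $N$ such that $\mathfrak R_N\leqslant e^{-s}$. Then $N(s)$ is nondecreasing and tends to infinity, and $\mathfrak R_{N(s)}\sim e^{-s}$ because $\mathfrak R_{N+1}\sim\mathfrak R_N$. The functions $F_j(s)=e_{N(s)}^\star(j)$ are nonincreasing, and
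\begin{equation}\label{budget_s}
e^s\sum_{j\geqslant J}F_j(s)\leqslant1+\eta.
\end{equation}
For $i\in\{1,\dots,n\}$ and $\beta\in\mathcal C$, write
\begin{displaymath}
\lambda_{\beta_i}(\mathfrak a_{\beta_i}a_ie^{-s})=c_ie^{u_{\beta_i}s}
\quad{\rm and}\quad
\lambda_\beta\left(\frac{\mathfrak p_\beta p(\beta)}{se^s}\right)=c(\beta)(se^s)^{u_\beta},
\end{displaymath}
where $c_i>0$, and $c$ is positive and continuous on $\mathcal C$. Define $\Psi_s=\sum_{i=0}^n\Psi_s^i$ with
\begin{displaymath}
\Psi_s^0(\omega)=s\int_{\mathcal C}K_\beta\left(\frac\omega{c(\beta)(se^s)^{u_\beta}}\right)\frac{d\beta}{\mathfrak p_\beta}
\quad{\rm and}\quad
\Psi_s^i(\omega)=\frac1{\mathfrak a_{\beta_i}}K_{\beta_i}\left(\frac\omega{c_ie^{u_{\beta_i}s}}\right)\quad(i\geqslant1).
\end{displaymath}
By Definition \ref{profiles}, for large $s$, Inequality (\ref{level_bound}) applies at $\beta_i$ with $N=N(s)$ and $v=\mathfrak a_{\beta_i}a_ie^{-s}$. For each fixed $\beta\in\mathcal C$ and large $s$, it applies with $v=\mathfrak p_\beta p(\beta)/(se^s)$. In both cases, its last term is ${\rm o}(v)$. Summing over $i$, and integrating over $\mathcal C$ with Fatou's lemma, we get
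\begin{equation}\label{test_lower}
\Sigma\leqslant\liminf_{s\to\infty}e^s\sum_{j\geqslant J}\Psi_s(\omega_j)F_j(s).
\end{equation}
{\bf Step 3 (the integral term).} Let us show that
\begin{equation}\label{integral_term}
\limsup_{s\to\infty}\sup_{\omega\geqslant1}\Psi_s^0(\omega)\leqslant1.
\end{equation}
Set $\widetilde s=s+\log s$ and $\omega=e^{y\widetilde s}$. It suffices to consider a sequence of pairs $(s,y)$ with $s\to\infty$ and $y\to y_\infty\in[0,\infty]$. The change of variable $z=(y-u_\beta)\widetilde s$ gives
\begin{displaymath}
\Psi_s^0(\omega)=\frac s{\widetilde s}\int_{\mathbb R}\frac{2(\beta+1)^2}{\mathfrak p_\beta}K_\beta\left(\frac{e^z}{c(\beta)}\right)dz,
\end{displaymath}
where $\beta\in\mathcal C$ solves $u_\beta=y-z/\widetilde s$, and the integrand is zero if there is no solution. Since
\begin{equation}\label{kernel_decay}
K_\beta(x)\leqslant e^{-2|\log x|},
\end{equation}
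the integrand is dominated by a multiple of $e^{-2|z|}$. If $y_\infty\notin\{u_\beta:\beta\in\mathcal C\}$, it eventually vanishes for each $z$. If $y_\infty=u_{\beta_\infty}$ with $\beta_\infty\in\mathcal C$, its upper limit is at most the same expression with $\beta$ frozen at $\beta_\infty$, whose integral is $1$ by (\ref{constant_p}). The reverse Fatou lemma gives (\ref{integral_term}).
\\
\\
{\bf Step 4 (separation of the frequencies).} Let us show that, if $s_0$ is large enough,
\begin{equation}\label{test_upper}
\int_{s_0}^{s_1}\Psi_s(\omega)e^sds\leqslant(1+\eta)e^{s_1}\textrm{ $;$ }\forall s_1\geqslant s_0,\ \forall\omega\geqslant1.
\end{equation}
By (\ref{integral_term}), $\Psi_s(\omega)$ is uniformly bounded for large $s$. So, there is a constant $D$ such that the range $s<s_1-D$ contributes at most $\eta e^{s_1}/3$. Consider the remaining range. For $s_0$ large, $\Psi^0$ contributes at most $(1+\eta/3)e^{s_1}$ by (\ref{integral_term}). For $i\geqslant1$, the substitution $s=s_1-\tau$ shows that $\Psi^i$ contributes at most
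\begin{displaymath}
\frac{e^{s_1}}{\mathfrak a_{\beta_i}}\overline K_{\beta_i}\left(\frac\omega{c_ie^{u_{\beta_i}s_1}}\right)\leqslant e^{s_1}.
\end{displaymath}
Now, the $n+1$ compact sets $\{u_\beta:\beta\in\mathcal C\}$, $\{u_{\beta_1}\},\dots,\{u_{\beta_n}\}$ are disjoint, so their mutual distances exceed some $2\delta>0$. At most one of them is within distance $\delta$ of $(\log\omega)/s_1$. For each of the others, the argument $x$ of the kernel satisfies $|\log x|\geqslant\delta s_1-{\rm O}(\log s_1)$ on the range considered. By (\ref{kernel_decay}), the corresponding $\Psi_s^i(\omega)$ is ${\rm O}(e^{-\delta s_1})$, uniformly in $\omega$. For $s_0$ large, these terms contribute at most $\eta e^{s_1}/3$ in total, and (\ref{test_upper}) follows.
\\
\\
{\bf Step 5 (conclusion).} Let $S>s_0$. Since $F_j$ is nonincreasing, the set $\{s\in[s_0,S]:F_j(s)>y\}$ is empty if $y\geqslant F_j(s_0)$, and otherwise it is an interval with endpoints $s_0$ and some $s_1$. Apply (\ref{test_upper}) to this interval, write $e^{s_1}=e^{s_0}+\int_{s_0}^{s_1}e^sds$, and integrate over $y\in(0,F_j(s_0))$:
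\begin{displaymath}
\int_{s_0}^S\Psi_s(\omega_j)F_j(s)e^sds\leqslant(1+\eta)\left(e^{s_0}F_j(s_0)+\int_{s_0}^SF_j(s)e^sds\right).
\end{displaymath}
By (\ref{budget_s}), the sum over $j\geqslant J$ is at most $(1+\eta)^2(1+S-s_0)$. Dividing by $S$ and letting $S\to\infty$, Inequality (\ref{test_lower}) gives $\Sigma\leqslant(1+\eta)^2$. Since $\eta$ is arbitrary, $\Sigma\leqslant1$.
\end{proof}

\subsection{Lower bounds for the sequences of Section \ref{section_sequences}}
The following proposition turns the common noise (\ref{common_noise}) into a lower bound with the exact constant.

\begin{proposition}\label{Bayes}
Consider the $H$-sequence of Proposition \ref{construction}, and $\beta>0$. Let $N$ tend to infinity along some set of integers. Let $v>0$ and $0\leqslant g\leqslant\gamma_N$ depend on $N$, with $v\to0$, and set
\begin{displaymath}
\lambda=\lambda_\beta(v)
\quad\textrm{and}\quad
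\nu_N=\frac{\sigma^2}v\sum_jg(j)\delta_{\omega_j/\lambda}.
\end{displaymath}
Assume that $\nu_N$ converges vaguely on $(0,\infty)$ to a Radon measure $\nu$, that the largest atom of $\nu_N$ in any compact set tends to $0$, and that
\begin{equation}\label{balance}
\int K_\beta d\nu=1
\quad\textrm{and}\quad
\int xK_\beta'(x)\nu(dx)=0.
\end{equation}
Then, $\liminf v_N(\beta)/v\geqslant1$.
\end{proposition}
\noindent
The condition on the atoms follows from vague convergence when $\nu$ has no atom.

\begin{proof}
Since $xK_\beta'(x)=2K_\beta(x)-2\beta x^{\beta+2}(1-x^\beta)_+$, the equalities (\ref{balance}) give
\begin{equation}\label{balance_2}
\int x^{\beta+2}(1-x^\beta)_+\nu(dx)=\frac1\beta
\quad{\rm and}\quad
\int x^2(1-x^\beta)_+\nu(dx)=1+\frac1\beta.
\end{equation}
Fix $q\geqslant1$, $\eta\in(0,1)$, and a continuous function $h$ with compact support in $(0,1)$, such that $0\leqslant h(x)\leqslant(1-\eta)(x^{-\beta}-1)_+$ and $\int hd\nu>0$. Only the frequencies $\omega_j\leqslant\lambda$ are used below, so (\ref{common_noise}) is applied to the restriction of $g$ to them. Draw the drift at random, independently of the noise:
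\begin{displaymath}
b=\sum_{\ell\leqslant q}\chi_\ell\Theta^\ell,
\end{displaymath}
where $\Theta^1,\dots,\Theta^q$ are independent trigonometric processes with spectrum $j\mapsto g(j)h(\omega_j/\lambda)$.

First, let us check that this prior concentrates on $\mathcal W_\beta$. For $\alpha\in\{0,\beta\}$, by (\ref{wave_packet}),
\begin{equation}\label{prior_mean}
\mathbb E(\|b'\|_\alpha^2)\sim\frac{\sigma_q^2}{\sigma^2}v\lambda^{2\alpha+2}\int x^{2\alpha+2}h(x)\nu(dx).
\end{equation}
Note that $\|b'\|_0=\|b'\|$ because $b(0)=b(1)$. The variable $\|b'\|_\alpha^2$ is a nonnegative quadratic form in independent standard normal variables. By (\ref{periodic_multiplier}) and the condition on the atoms, its largest eigenvalue is
\begin{displaymath}
\lesssim\max_j\{g(j)h(\omega_j/\lambda)\omega_j^{2\alpha+2}\}={\rm o}(v\lambda^{2\alpha+2}).
\end{displaymath}
Its variance is at most twice this eigenvalue times its mean. So, $\|b'\|_\alpha^2/\mathbb E(\|b'\|_\alpha^2)\to1$ in probability. Since $v\lambda^{2\beta+2}=\beta L^2$, (\ref{balance_2}) and (\ref{prior_mean}) give $\lim\mathbb E(\|b'\|_\beta^2)\leqslant(1-\eta)L^2$. Therefore, with $\varrho^2=2\mathbb E(\|b'\|^2)={\rm O}(v\lambda^2)$, the event
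\begin{displaymath}
\Omega_N=\{b\in\mathcal W_\beta,\ \|b'\|\leqslant\varrho\}
\end{displaymath}
has probability tending to $1$.

Now, let $\widehat f$ be any estimator, and $\widetilde f$ its projection onto the centered ball of radius $\varrho$ in $\mathbb L^2$. Denote the Bayes risk by $\mathfrak B_N$. Then,
\begin{eqnarray*}
\sup_{b_0\in\mathcal W_\beta}\mathbb E(\|\widehat f-b_0'\|^2)
&\geqslant&\mathbb E(\|\widetilde f-b'\|^2\mathbf 1_{\Omega_N})\\
&\geqslant&\mathfrak B_N-\mathbb E[(\varrho+\|b'\|)^4]^{\frac12}\mathbb P(\Omega_N^c)^{\frac12}.
\end{eqnarray*}
Since $b'$ is Gaussian, $\mathbb E(\|b'\|^4)\leqslant3\mathbb E(\|b'\|^2)^2$, and thus $r_N(\beta)\geqslant\mathfrak B_N-{\rm o}(v\lambda^2)$.

Finally, by (\ref{common_noise}), we may assume that
\begin{displaymath}
X^i=\sum_{\ell\leqslant q}\chi_\ell(\Theta^\ell+Y^\ell)+\widetilde Z^i\textrm{ $;$ }i\leqslant N.
\end{displaymath}
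Revealing all the $\Theta^\ell+Y^\ell$ and all the $\widetilde Z^i$ can only decrease the Bayes risk. Given these processes, the sine and cosine coefficients of the $\Theta^\ell$'s are independent, and those at frequency $j$ have variance $g(j)\frac h{1+h}(\omega_j/\lambda)$. So, by (\ref{wave_packet}),
\begin{displaymath}
\liminf\frac{r_N(\beta)}{v\lambda^2}\geqslant\liminf\frac{\mathfrak B_N}{v\lambda^2}
\geqslant\frac{\sigma_q^2}{\sigma^2}\int x^2\frac{h(x)}{1+h(x)}\nu(dx).
\end{displaymath}
Let $q\to\infty$, $\eta\to0$ and $h(x)\uparrow(x^{-\beta}-1)_+$. By (\ref{partition}) and (\ref{balance_2}), the right-hand side tends to $1+1/\beta$. By (\ref{tradeoff}), $\liminf r_N(\beta)/\Phi_\beta(v)\geqslant1$, which is the claim.
\end{proof}

\begin{theorem}\label{theorem_lower}
Consider $H\in(0,1)$ and $\mathfrak R_N=\sigma^2/N$.
\begin{enumerate}
\item There is an $H$-sequence for which (\ref{limsup_bound}) is an equality for every $\beta>0$.
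\item Let $a,p:(0,\infty)\to\mathbb R_+$ be Borel functions such that
\begin{equation}\label{target}
\sum_{\beta>0}a(\beta)+\int_0^\infty p(\beta)d\beta\leqslant1.
\end{equation}
There is an $H$-sequence such that $A\geqslant a$ everywhere, and $P\geqslant p$ at every Lebesgue point of $p$. If (\ref{target}) is an equality, then $A=a$ everywhere and $P=p$ almost everywhere.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\omega>0$, let $\mathcal U_\omega$ be the uniform law on the $\lceil\omega^H\rceil$ consecutive integers starting from $\lceil\omega/(2\pi)\rceil$. On its support,
\begin{equation}\label{spreading}
\omega\leqslant\omega_j\leqslant\omega+2\pi(1+\omega^H)
\quad{\rm and}\quad
\mathcal U_\omega(j)j^{2H+1}\lesssim(1+\omega)^{H+1}.
\end{equation}
Since $(H+1)/2<\theta$, Proposition \ref{construction} applies whenever each $\pi_k$ is a mixture, of mass at most $1$, of laws $\mathcal U_\omega$ with $\omega\leqslant\sqrt{n_k\log n_k}$. Both choices below are of this form.
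\\
\\
{\bf Step 1 (proof of (1)).} Set $Q_1=1$ and $Q_{i+1}=2^{Q_i}$, and take $\pi_k=\mathcal U_{\sqrt{Q_i}}$ when $Q_i\leqslant n_k<Q_{i+1}$. Fix $\beta>0$, let $x_\star$ maximize $K_\beta$, and set $v=\mathfrak m_\beta\sigma^2/N$. Choose integers $N=N_i$ such that $x_\star\lambda_\beta(v)\sim\sqrt{Q_i}$. Then $N_i\asymp Q_i^{\beta+1}$, so that $Q_i\leqslant N_i={\rm o}(Q_{i+1})$ for large $i$. Take
\begin{displaymath}
g=\left(\sum_{k:N\leqslant n_k<Q_{i+1}}w_k\right)\mathcal U_{\sqrt{Q_i}}\leqslant\gamma_N.
\end{displaymath}
The mass of $g$ is equivalent to $1/N$. By (\ref{spreading}), $\nu_N\to\delta_{x_\star}/\mathfrak m_\beta$, and the atoms of $\nu_N$ are ${\rm O}(Q_i^{-H/2})$. The limit satisfies (\ref{balance}) because $K_\beta'(x_\star)=0$. Proposition \ref{Bayes} gives $\limsup_Nv_N(\beta)/\mathfrak R_N\geqslant\mathfrak m_\beta$, and Theorem \ref{theorem_upper}.(1) gives the reverse inequality.
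\\
\\
{\bf Step 2 (the sequence for (2)).} Let $x_\beta$ maximize $\overline K_\beta$. For the countably many $\beta$ such that $a(\beta)>0$, set
\begin{displaymath}
\Lambda_k(\beta)=x_\beta\lambda_\beta\left(\frac{\mathfrak a_\beta a(\beta)\sigma^2}{n_k}\right).
\end{displaymath}
Apply Proposition \ref{construction} to
\begin{displaymath}
\pi_k=\sum_{\beta:\,a(\beta)>0,\ \Lambda_k(\beta)\leqslant\sqrt{n_k}}a(\beta)\mathcal U_{\Lambda_k(\beta)}+\pi_k^{\rm c},
\quad{\rm where}\quad
\pi_k^{\rm c}=\int_0^\infty p(\alpha)\mathcal U_{(n_k\log n_k)^{u_\alpha}}d\alpha.
\end{displaymath}
In Steps 3 and 4, $f$ is any continuous function with compact support in $(0,\infty)$.
\\
\\
{\bf Step 3 ($A\geqslant a$).} Fix $\beta$ with $a(\beta)>0$. Since $u_\beta<1/2$, $\Lambda_k(\beta)\leqslant\sqrt{n_k}$ for large $k$. So, for large $N$, we may take
\begin{displaymath}
v=\frac{\mathfrak a_\beta a(\beta)\sigma^2}N
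\quad{\rm and}\quad
g=a(\beta)\sum_{k:n_k\geqslant N}w_k\mathcal U_{\Lambda_k(\beta)}\leqslant\gamma_N.
\end{displaymath}
Here, $\Lambda_k(\beta)/\lambda=x_\beta(n_k/N)^{u_\beta}$. By (\ref{spreading}) and (\ref{weights}),
\begin{displaymath}
\int fd\nu_N=\frac N{\mathfrak a_\beta}\sum_{k:n_k\geqslant N}w_kf\left(x_\beta\left(\frac{n_k}N\right)^{u_\beta}\right)+{\rm o}(1)
\longrightarrow\frac1{\mathfrak a_\beta}\int_0^\infty f(x_\beta e^{u_\beta\tau})e^{-\tau}d\tau.
\end{displaymath}
The limit measure has no atom. The two integrals in (\ref{balance}) are $\overline K_\beta(x_\beta)/\mathfrak a_\beta=1$ and $x_\beta\overline K_\beta'(x_\beta)/\mathfrak a_\beta=0$. Proposition \ref{Bayes} gives $A(\beta)\geqslant a(\beta)$.
\\
\\
{\bf Step 4 ($P\geqslant p$).} Fix a Lebesgue point $\beta$ of $p$ with $p(\beta)>0$, and $D>1$. Take
\begin{displaymath}
v=\left(1-\frac1D\right)\frac{\mathfrak p_\beta p(\beta)\sigma^2}{N\log N}
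\quad{\rm and}\quad
g=\sum_{k:N\leqslant n_k\leqslant DN}w_k\pi_k^{\rm c}\leqslant\gamma_N.
\end{displaymath}
The following estimates are uniform in $k$ such that $N\leqslant n_k\leqslant DN$. With $y_k(\alpha)=(n_k\log n_k)^{u_\alpha}/\lambda$,
\begin{displaymath}
\log y_k(\alpha)=(u_\alpha-u_\beta)\log(n_k\log n_k)+{\rm O}(1).
\end{displaymath}
By (\ref{spreading}), the mean of $f(\omega_j/\lambda)$ under $\mathcal U_{\lambda y_k(\alpha)}$ vanishes unless $y_k(\alpha)$ lies in a fixed compact subset of $(0,\infty)$, chosen to contain the support of $f$. In that case, $|\alpha-\beta|={\rm O}(1/\log N)$ and this mean is $f(y_k(\alpha))+{\rm o}(1)$. Since $\beta$ is a Lebesgue point,
\begin{eqnarray*}
\log N\sum_j\pi_k^{\rm c}(j)f\left(\frac{\omega_j}\lambda\right)
&=&p(\beta)\log N\int_0^\infty f(y_k(\alpha))d\alpha+{\rm o}(1)\\
&=&2(\beta+1)^2p(\beta)\int_0^\infty f(x)\frac{dx}x+{\rm o}(1),
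\end{eqnarray*}
where the second equality is the change of variable $x=y_k(\alpha)$. By (\ref{weights}), the sum of the $Nw_k$'s over these indices tends to $1-1/D$. Thus,
\begin{displaymath}
\nu_N\longrightarrow\frac{2(\beta+1)^2}{\mathfrak p_\beta}\cdot\frac{dx}x\quad\textrm{vaguely.}
\end{displaymath}
This measure has no atom. It satisfies (\ref{balance}) by (\ref{constant_p}), and because $\int_0^\infty K_\beta'(x)dx=0$. Since $|\log\mathfrak R_N|\sim\log N$, Proposition \ref{Bayes} gives $P(\beta)\geqslant(1-1/D)p(\beta)$, and $D$ is arbitrary.

Finally, if (\ref{target}) is an equality, then $A\geqslant a$, $P\geqslant p$ almost everywhere and Theorem \ref{theorem_upper}.(2) force $A=a$ and $P=p$ almost everywhere.
\end{proof}

\begin{corollary}\label{rates}
Assume (\ref{noise_condition}) and $\mathfrak R_{N+1}\sim\mathfrak R_N$, and consider $H\in(0,1)$.
\begin{enumerate}
\item The set of the $\beta>0$ such that $\liminf_N\mathfrak R_N^{-\beta/(\beta+1)}r_N(\beta)>0$ is at most countable. Every finite or countable subset of $(0,\infty)$ is this set for some $H$-sequence.
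\item The quantity
\begin{displaymath}
\liminf_{N\to\infty}\left(\frac{|\log\mathfrak R_N|}{\mathfrak R_N}\right)^{\frac\beta{\beta+1}}r_N(\beta)
\end{displaymath}
is finite for almost every $\beta>0$. For some $H$-sequence, it is positive for every $\beta>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem \ref{theorem_upper}.(2), $A$ is summable and $P$ is integrable, which gives the first claim of each item. For the second claim of (1), apply Theorem \ref{theorem_lower}.(2) with $a$ positive exactly on the given set, and $p$ such that (\ref{target}) is an equality. For that of (2), take $a=0$ and $p(\beta)=(\beta+1)^{-2}$.
\end{proof}

\begin{remark}
We close with three consequences for the results of \cite{MARIE25}.
\begin{enumerate}
\item An $H$-sequence satisfies (\ref{Marie_condition}) with $\Gamma$ the identity matrix. So, under the assumptions of Proposition 4.3 in \cite{MARIE25}, the exponent $2\beta/(2\beta+3)$ improves to $\beta/(\beta+1)$ for the same estimator (Proposition \ref{projection}), and no further for any estimator. This choice of $\Gamma$ gives $\mathfrak R_N=1/N$ instead of $\sigma^2/N$. Since $\sigma^2\to1$ when $H\to0$, the constants of Theorem \ref{theorem_upper} are also the best possible under (\ref{Marie_condition}).
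\item For $H\geqslant1/2$, an $H$-sequence satisfies the assumptions on the noise in Proposition 4.6 and Theorem 4.8 of \cite{MARIE25}, with $\Gamma_\star$ the identity matrix, except that $\mathbb E(Z_s^iZ_t^k)=\Gamma_\star^{i,k}R(s,t)$ is only guaranteed for $s=t$ or $i=k$. By Corollary \ref{rates}.(2), one such sequence rules out the rate $N^{-2\beta/(2\beta+1)}$ for every $\beta$ and every estimator, even if the law of the noise is known.
\item The largest possible upper and lower limits of $v_N(\beta)/\mathfrak R_N$, under (\ref{noise_condition}) and $\mathfrak R_{N+1}\sim\mathfrak R_N$, are $\mathfrak m_\beta$ and $\mathfrak a_\beta<\mathfrak m_\beta$. For $\beta=1$,
\begin{displaymath}
\mathfrak m_1=0.0625
\quad\textrm{and}\quad
\mathfrak a_1=\max_{0<x<1}\{2x^2-8x^3+6x^4-4x^4\log x\}\approx0.0556.
\end{displaymath}
So, even for one regularity, no fixed sequence is asymptotically least favorable along all sample sizes. A noise shared by the first $2N$ copies is also shared by the first $N$, where it uses part of the variance at a frequency which is too high.
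\end{enumerate}
\end{remark}

\end{document}
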